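# Fenchel–Moreau and Mosco Duality for Nonconvex Vector Maps: Exact Criteria under Compactness or Superlinear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the single-valued maps with precompact range that are recovered by Tanino's biconjugation. For a bounded map into $\mathbb R^m$ with the componentwise order, the condition is that each component be a supremum of minima of $m$ continuous affine functions. We then take $m\ge2$ and a continuous map that has compact convex domain or is superlinear on $\mathbb R^n$. The condition becomes a form of convexity along flats of codimension $m-1$. The amount by which it fails is exactly the error with which the dual vector variational inequality of Sach, Kim, Tuan and Lee controls the primal one. In this setting the two problems are equivalent for componentwise quasiconvex maps. On a convex body in $\mathbb R^n$ they are equivalent for all continuous maps if and only if $m>n$. For $2\le m\le n$ the criterion is not local. We also give sufficient conditions for set-valued problems.

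**Keywords** Vector variational inequalities · Converse duality · Biconjugate maps · Fenchel–Moreau theorem · Proper efficiency

## 1 Introduction

Mosco [1] proved that a variational inequality with a closed convex term $f$ is equivalent to a dual inequality built from $f^*$. The way back from the dual to the primal problem is the Fenchel–Moreau identity $f^{**}=f$. Vector versions were proposed in [2, 3]. Sach, Kim, Tuan and Lee [4] refuted them and introduced a dual problem to which every primal solution passes, with no convexity assumption. Their converse theorems assume that the biconjugate of the set-valued term $F$ satisfies $F^{**}(x_0)\subset F(x_0)$. Their sufficient conditions for this inclusion involve the conjugate itself, a total order, or a restriction on the shape of $F(x_0)$. This leaves the basic question: which vector maps can be recovered from their conjugates, and for which maps does Mosco duality hold?

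For conjugates whose dual variables are linear operators [5–8], the answers known to us restate the question in terms of subdifferentiability or use convexity as a sufficient condition. Conjugates with scalar dual variables recover precisely the closed convex maps, subject to properness [9, 10], and operators of rank one suffice for convex problems [11]. Nonconvex problems are usually treated with nonlinear dual variables [12–14]. However, Dunbar, Sinha and Schaefer [15] observed that matrix multipliers can improve on the convex hull relaxation of a multiobjective integer program. We determine how much nonconvexity linear operators can handle.

Theorems 2.1 and 2.2 concern Tanino's biconjugate in locally convex spaces ordered by a cone with nonempty interior. They give a necessary and sufficient condition, and a formula for the gap, for single-valued maps with precompact range and for continuous superlinear maps in finite dimensions. Theorems 3.1–3.3 concern variational inequalities with $m\ge2$ criteria and a pointed cone. For a continuous map that has compact convex domain or is superlinear, the same gap is the exact error between the primal and dual gap functions. This holds for the weak, efficient and Benson proper conjugates. When the gap vanishes, the solutions of the two problems correspond; in the Benson case this requires a change in the dual problem of [4]. Necessity is stated for approximate solutions, because the exact converse can hold vacuously (Example 3.2).

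Several ingredients come from elsewhere. Suprema of minima of affine functions belong to Rubinov's abstract convexity [16], where it is known that $n+1$ pieces generate very general functions on $\mathbb R^n$. Subspaces of bounded codimension occur in second-order optimality conditions [17]. We also use the scalarization of Gerth and Weidner [18], Hervé's characterization of extreme points [19], and Henig's dilating cones [20].

## 2 Biconjugation of Nonconvex Maps with the Weak Supremum

Let $X$ and $Y$ be real Hausdorff locally convex spaces and let $\mathcal U=\mathcal L(X,Y)$. We write $ux$ for $u(x)$ when $u$ is linear. Let $C\ne Y$ be a closed convex cone in $Y$, and fix $e\in\operatorname{int}C$. Set

$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda e=1\},\qquad \varphi(y)=\min_{\lambda\in\Lambda}\lambda y .$$

The set $\Lambda$ is convex, equicontinuous and weak* compact, and the minimum is attained in its set $\operatorname{ext}\Lambda$ of extreme points. The function $\varphi$ is continuous, superadditive and positively homogeneous. Moreover, $\varphi(y+te)=\varphi(y)+t$, $C=\{\varphi\ge0\}$ and $\operatorname{int}C=\{\varphi>0\}$.

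All maps $F:X\to2^Y$ have nonempty graph $\operatorname{gr}F$. A map $f:\Omega\to Y$ is given empty values outside $\Omega\subset X$. Put

$$A(u,F)=\{ux-z:(x,z)\in\operatorname{gr}F\},\qquad F_\lambda(x)=\inf\{\lambda z:z\in F(x)\},$$

with $\inf\emptyset=+\infty$. For $A\subset Y$, let $\operatorname{Sup}A$ be the boundary of $A-\operatorname{int}C$. If this set is $\emptyset$ or $Y$, let $\operatorname{Sup}A$ be $\{-\infty\}$ or $\{+\infty\}$, respectively. Put $\operatorname{Inf}A=-\operatorname{Sup}(-A)$.

**Definition 2.1** (Tanino [6]) The conjugate and biconjugate of $F$ are

$$F^\circ(u)=\operatorname{Sup}A(u,F),\qquad F^{\circ\circ}(x)=\operatorname{Sup}\bigcup_{u\in\mathcal U}[ux-F^\circ(u)],$$

where terms equal to $-\infty$ are omitted from the union.

The Fenchel–Moreau identity at $x_0$ reads

$$F^{\circ\circ}(x_0)=\operatorname{Inf}F(x_0).\tag{1}$$

Let $W(x_0)$ be the set of $y\in Y$ for which some $u\in\mathcal U$ satisfies

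$$\varphi(y+u(x-x_0)-z)\le0,\qquad\forall(x,z)\in\operatorname{gr}F,\tag{2}$$

and put $E(x_0)=Y\setminus(W(x_0)-\operatorname{int}C)$. Clearly $W(x_0)-C=W(x_0)$. Taking $x=x_0$ in (2) gives $E(x_0)\supset\operatorname{cl}(F(x_0)+C)$.

**Lemma 2.1** *We have $F^{\circ\circ}(x_0)=\operatorname{Inf}E(x_0)$. Identity* (1) *holds if and only if $E(x_0)=\operatorname{cl}(F(x_0)+C)$.*

*Proof* Let $O$ be open, with $\emptyset\ne O\ne Y$ and $O-C=O$. Every line parallel to $e$ meets $O$ in an open half-line, whose endpoint is the only boundary point of $O$ on that line. Hence

$$Y\setminus O=\operatorname{bd}O+\mathbb R_+e,\qquad \operatorname{bd}O=\operatorname{Inf}(Y\setminus O).\tag{3}$$

Condition (2) says that $ux_0-y\notin A(u,F)-\operatorname{int}C$. By (3), $W(x_0)=\bigcup_u[ux_0-F^\circ(u)]-\mathbb R_+e$. Therefore $F^{\circ\circ}(x_0)=\operatorname{Sup}W(x_0)=\operatorname{Inf}E(x_0)$. Finally, $\operatorname{Inf}F(x_0)=\operatorname{Inf}\operatorname{cl}(F(x_0)+C)$, and by (3) a closed set stable under addition of $C$ is determined by its Inf. □

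**Definition 2.2** For $g:X\to\mathbb R\cup\{+\infty\}$, set

$$\Gamma g(x_0)=\sup_{u\in\mathcal U}\ \inf_{x\in X}\,[g(x)-\varphi(u(x-x_0))].$$

If $h$ is affine with linear part $u$, then $\varphi(h(x))\ge\varphi(h(x_0))+\varphi(u(x-x_0))$. Thus $\Gamma g$ is the supremum of the minorants of $g$ of the form $\varphi\circ h$, with $h$ continuous and affine. For $C=\mathbb R^m_+$ and $e=(1,\dots,1)$ we write $\Gamma_mg$. It is the supremum of the minorants of $g$ that are minima of $m$ continuous affine functions.

Call $g$ *tight* if $\{g-\xi\le r\}$ is compact for all $\xi\in X^*$ and $r\in\mathbb R$. For a closed affine subspace (a *flat*) $L\ni x_0$, let $\operatorname{co}_Lg(x_0)$ be the supremum of $\ell(x_0)$ over the continuous affine functions $\ell$ with $\ell\le g$ on $L$.

**Proposition 2.1**

(i) *Let $Y$ be normed and let $C$ have a bounded base, that is, $\lambda_0y\ge\delta\|y\|$ on $C$ for some $\lambda_0\in\Lambda$ and $\delta>0$. With $H=\ker\lambda_0$,*

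$$\Gamma g(x_0)=\sup_{\xi\in X^*,\,S\in\mathcal L(X,H)}\ \inf_x\,[g(x)-\xi(x-x_0)+\|S(x-x_0)\|].\tag{4}$$

*In particular, $\Gamma=\Gamma_m$ whenever $\dim Y=m$ and $C$ is pointed.*

(ii) *If $g$ is tight, then*

$$\Gamma_mg(x_0)=\sup\{\operatorname{co}_Lg(x_0):x_0\in L,\ \operatorname{codim}L\le m-1\}.\tag{5}$$

*Proof* (i) Each $u$ can be written as $\xi(\cdot)e+S$, and then $\varphi(ux)=\xi x+\varphi(Sx)$. For $w\in H$, put $t=-\varphi(w)\ge0$. Since $w+te\in C$, we have $t\ge\delta\|w\|-\delta t\|e\|$. As $\Lambda$ is bounded, $-\varphi$ lies between two positive multiples of the norm on $H$. Rescaling $S$ gives (4).

(ii) Let $x_0=0$. Restricting (4) to $L=\ker S$ proves $\le$. Conversely, write a given $L$ as $\ker S$ and let $\tau<\operatorname{co}_Lg(0)$. For some $\xi$, the compact set $\{g-\xi\le\tau\}$ misses $L$, so $\|Sx\|$ is bounded away from zero on it. By tightness, $g-\xi$ is bounded below. Hence $g-\xi+t\|S(\cdot)\|\ge\tau$ for large $t$. □

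**Lemma 2.2** (Hervé; see [19]) *Let $a$ be an extreme point of a compact convex set $K$ in a Hausdorff locally convex space. For every continuous $\psi:K\to\mathbb R$ and $\varepsilon>0$, there is a continuous affine function $\ell$ on the space with $\ell\ge\psi$ on $K$ and $\ell(a)<\psi(a)+\varepsilon$.*

*Proof* The closed convex hull $Q$ of the graph of $\psi$ is compact. Its fibre over $a$ is a face, whose endpoints lie on the graph by Milman's theorem. So $(a,\psi(a)+\varepsilon)\notin Q$, and strict separation gives $\ell$. □

We call $f$ *superlinear* if $X=\mathbb R^n$ with $n\ge1$, $Y=\mathbb R^m$, $C$ is pointed, $f:X\to Y$ is continuous, and $\varphi(f(x))/\|x\|\to+\infty$ as $\|x\|\to\infty$.

**Theorem 2.1** *Let $x_0\in X$.*

(i) *If $F$ has bounded range or is superlinear, then $\inf\lambda E(x_0)\ge\Gamma F_\lambda(x_0)$ for every $\lambda\in\Lambda$.*

(ii) *If $F$ has precompact range or is superlinear, then*

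$$\inf\lambda E(x_0)=\Gamma F_\lambda(x_0),\qquad\forall\lambda\in\operatorname{ext}\Lambda.\tag{6}$$

*Proof* By translation we may take $x_0=0$.

(i) Let $\lambda y<\tau<\Gamma F_\lambda(0)$. Choose $u$ with $\lambda z\ge\tau+\varphi(ux)$ on $\operatorname{gr}F$. The number

$$\kappa=\sup\{\varphi(ux)-\varphi(z):(x,z)\in\operatorname{gr}F\}$$

is finite. For bounded range this follows from $\varphi(ux)\le\lambda z-\tau$, and otherwise it follows from superlinearity. Put $s=u-(\lambda u)(\cdot)e$ and $u_t=u+ts$ for $t\ge0$. Then $\lambda s=0$ and

$$\varphi(ux)=\lambda ux+\varphi(sx),\qquad\varphi(u_tx)=\varphi(ux)+t\varphi(sx).$$

Suppose that $y+u_tx-z\in C$ for some $(x,z)\in\operatorname{gr}F$. Applying $\lambda$ gives $\lambda y+\lambda ux\ge\tau+\varphi(ux)$, so $\varphi(sx)\le\lambda y-\tau$. Also $\varphi(u_tx)\ge\varphi(z)+\varphi(-y)$. Therefore

$$\varphi(-y)\le\kappa-t(\tau-\lambda y),$$

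which is false for large $t$. Thus $y\in W(0)$. The open set $\{y:\lambda y<\Gamma F_\lambda(0)\}$ lies in $W(0)$, and hence in $W(0)-\operatorname{int}C$.

(ii) Let $\tau<\inf\lambda E(0)$. We must show that $\Gamma F_\lambda(0)\ge\tau$.

Suppose first that the range $F(X)$ is precompact. On the equicontinuous set $\Lambda$, weak* convergence is uniform on precompact sets. Hence

$$\psi(\mu)=\sup_{z\in F(X)}(\mu-\lambda)z$$

is weak* continuous on $\Lambda$, and $\psi(\lambda)=0$. Since $\mu e=1$ on $\Lambda$, Lemma 2.2 gives, for each $\varepsilon>0$, a vector $w\in Y$ with $\lambda w<\varepsilon$ and $\mu w\ge\psi(\mu)$ for all $\mu\in\Lambda$. The vector $y=w+(\tau-\varepsilon)e$ satisfies

$$\lambda y<\tau,\qquad\varphi(y-z)\ge\tau-\varepsilon-\lambda z,\quad\forall z\in F(X).$$

The first inequality gives $y\notin E(0)$, so $y\in W(0)$. With $u$ as in (2),

$$0\ge\varphi(y+ux-z)\ge\varphi(ux)+\tau-\varepsilon-\lambda z,\qquad\forall(x,z)\in\operatorname{gr}F.$$

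Thus $\Gamma F_\lambda(0)\ge\tau-\varepsilon$ for every $\varepsilon>0$.

Now let $F=f$ be superlinear and put $g=f_\lambda$, so that $\tau<g(0)$. Set $M=\max_{\|x\|\le1}g(x)-\tau$. Choose a closed ball $B$ about $0$, of radius at least $1$, outside which $g(x)\ge\tau+M\|x\|$. Restricting $f$ to $B$ can only shrink $E(0)$. By the first case and (4), there are $\xi$ and $S$ with $g\ge\tau+\xi-\|S(\cdot)\|$ on $B$.

By homogeneity, $\xi x\le M\|x\|+\|Sx\|$ for all $x$. The Hahn–Banach theorem gives $\xi=\xi'+\xi''$ with $\xi'\le M\|\cdot\|$ and $|\xi''|\le\|S(\cdot)\|$. Then $g\ge\tau+\xi'-2\|S(\cdot)\|$ both on $B$ and outside $B$. By (4), $\Gamma g(0)\ge\tau$. □

For $f:\Omega\to Y$ and $x_0\in\Omega$, define

$$\gamma(x_0)=\sup_{\lambda\in\operatorname{ext}\Lambda}[f_\lambda(x_0)-\Gamma f_\lambda(x_0)].\tag{7}$$

**Theorem 2.2** *Let $f:\Omega\to Y$ have precompact range or be superlinear, and let $x_0\in X$. Then* (1) *holds if and only if*

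$$\Gamma f_\lambda(x_0)=f_\lambda(x_0),\qquad\forall\lambda\in\operatorname{ext}\Lambda.\tag{8}$$

*For $x_0\in\Omega$, $\gamma(x_0)$ is the least $t$ such that $f^{\circ\circ}(x_0)+te\subset f(x_0)+C$.*

*In particular, for $C=\mathbb R^m_+$, such a map satisfies* (1) *everywhere if and only if each component, extended by $+\infty$, is a supremum of minima of $m$ continuous affine functions.*

*Proof* If $x_0\notin\Omega$, then (1) means $E(x_0)=\emptyset$, which is equivalent to (8) by (6). Let $x_0\in\Omega$. The inclusion $E(x_0)+te\subset f(x_0)+C$ means that $\inf\lambda E(x_0)+t\ge\lambda f(x_0)$ for all $\lambda\in\operatorname{ext}\Lambda$. By (6), this is $t\ge\gamma(x_0)$. The number $\gamma(x_0)$ is finite because $\varphi\circ f$ is bounded below. Lemma 2.1 and (3) complete the proof. □

For set-valued maps there is a similar criterion if the cone is allowed to widen.

**Corollary 2.1** *Let $Y=\mathbb R^m$, let $C$ be pointed, let $F$ have bounded range, and let $F(x_0)+C$ be convex. Then* (1) *holds for every pointed closed convex ordering cone $K\supset C$ if and only if $\Gamma_mF_\lambda(x_0)=F_\lambda(x_0)$ for all $\lambda\in\Lambda$.*

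*Proof* A point outside $\operatorname{cl}(F(x_0)+K)$ is strictly separated from this convex set by some $\lambda\in\Lambda$ that is nonnegative on $K$. Theorem 2.1(i), applied to $K$, gives sufficiency. For necessity, complete $\lambda=\lambda_1$ to a basis $\lambda_1,\dots,\lambda_m\in\Lambda$ of $Y^*$. Apply (6) to $K=\{y:\lambda_jy\ge0,\ j=1,\dots,m\}$, for which $\lambda$ is extreme. □

**Corollary 2.2** *Let $X$ and $Y$ be normed, and let $C$ and the hyperplane $H$ be as in Proposition* 2.1(i). *Every bounded continuous map from a subset of $X$ into $Y$ satisfies* (1) *on its domain if and only if $X$ is isomorphic to a subspace of $H$.*

*Proof* Let $S$ be an embedding and let $\tau<\lambda f(x_0)$. Continuity and boundedness give $f_\lambda(x)+t\|S(x-x_0)\|\ge\tau$ for all $x$ when $t$ is large. Now apply (4) and Theorem 2.1(i).

Conversely, apply Theorem 2.2 to $f(x)=-\|x\|e$ on the closed unit ball. By (4), there are $\xi$ and $S$ with $-1-\xi x+\|Sx\|\ge-1/2$ on the unit sphere. Averaging over $\pm x$ gives $\|Sx\|\ge1/2$ there. □

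**Example 2.1** On a closed convex set $\Omega$, let

$$g=g_0+\theta(g_1,\dots,g_{m-1}),$$

where all the functions are continuous, $g_0$ is convex, $g_1,\dots,g_{m-1}$ are quasiconvex, and $\theta$ is nondecreasing in each variable. If $g$ is tight, as it is when $\Omega$ is compact, then $\Gamma_mg=g$ on $\Omega$.

Indeed, given $x_0\in\Omega$ and $\varepsilon>0$, separation gives a flat of codimension at most one through $x_0$ that misses $\{g_j\le g_j(x_0)-\varepsilon\}$. On the intersection of these $m-1$ flats,

$$g\ge g_0+\theta(g_1(x_0)-\varepsilon,\dots,g_{m-1}(x_0)-\varepsilon),$$

and (5) applies. In particular, continuous tight quasiconvex functions satisfy $\Gamma_mg=g$ on $\Omega$ as soon as $m\ge2$.

**Example 2.2** The hypotheses on $f$ in Theorem 2.2 cannot simply be deleted. Let $C=\mathbb R^2_+$ and $f(x)=(-|x_2|,-|x_1|)$ on $\mathbb R^2$. Each component is a minimum of two linear functions. If (2) held for some $y$ and $u=(u_1,u_2)$, then by homogeneity the closed convex cones $\{u_1x+|x_2|\le0\}$ and $\{u_2x+|x_1|\le0\}$ would cover the plane. Neither is the whole plane, so they would be opposite half-planes. Their common line would have to equal both coordinate axes. Thus $W(x_0)=\emptyset$ and (1) fails.

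## 3 Duality in Vector Variational Inequalities with Weak, Efficient and Proper Conjugate Maps

In this section $Y=\mathbb R^m$ has the Euclidean norm, $m\ge2$, and $C$ is pointed. Thus $\Gamma=\Gamma_m$. Let $\Lambda_0$ be the nonempty set of those $\lambda\in\Lambda$ that are positive on $C\setminus\{0\}$. For $A\subset Y$, set

$$\begin{aligned}\operatorname{WMax}A&=\{a\in A:(A-a)\cap\operatorname{int}C=\emptyset\},\\ \operatorname{Max}A&=\{a\in A:(A-a)\cap C=\{0\}\},\\ \operatorname{BMax}A&=\{a\in A:\operatorname{cl}\operatorname{cone}(A-a-C)\cap C=\{0\}\}.\end{aligned}$$

Applied to $A(u,F)$, these operations give the conjugates $F_W^*(u)\supset F^*(u)\supset F_B^*(u)$ of [4]. Let $\mathcal F$ denote any one of them, and put

$$A^*(x_0,\mathcal F)=\{ux_0-v:u\in\mathcal U,\ v\in\mathcal F(u)\}.$$

If $v\in\mathcal F(u)$, then $y=ux_0-v$ and $u$ satisfy (2). Hence $A^*(x_0,\mathcal F)\subset W(x_0)$. Given $G:\operatorname{dom}F\to2^{\mathcal U}$, consider the following problems.

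*Problem* (P). Find $(x_0,y_0)\in\operatorname{gr}F$ and $u_0\in G(x_0)$ with $u_0x_0-y_0\in\mathcal F(u_0)$.

*Problem* (D). Find $x_0\in\operatorname{dom}F$, $u_0\in G(x_0)$ and $v_0\in\mathcal F(u_0)$ with $u_0x_0-v_0\in\operatorname{Max}A^*(x_0,\mathcal F)$. For $\mathcal F=F_W^*$, replace Max by WMax.

These are the problems of [4], except that the Benson dual there has BMax in place of Max. Remark 3.1 explains the change.

Section 2 does not apply directly, because the values of these conjugates must be attained. We need affine maps that touch the graph of $F$ at properly efficient points. Call $F$ *tight* if

$$\{(x,z)\in\operatorname{gr}F:\lambda z-\xi x\le r\}$$

is compact for all $\lambda\in\Lambda$, $\xi\in X^*$ and $r\in\mathbb R$. In the next two lemmas, $F$ is tight, $\lambda\in\Lambda_0$, $H=\ker\lambda$, $S\in\mathcal L(X,H)$ and $y\in Y$.

**Lemma 3.1** *Let $u_0\in\mathcal U$ satisfy*

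$$\lambda(z-u_0x)\ge\lambda y\quad\text{whenever }(x,z)\in\operatorname{gr}F,\ Sx=0.\tag{9}$$

*Let $u_k=u_0+t_kR_kS$, where $t_k\to+\infty$ and each $R_k$ is an orthogonal map of $H$. If $z_k-u_kx_k\to y$ for some $(x_k,z_k)\in\operatorname{gr}F$, then there are $v_k\in F_B^*(u_k)$ with $-v_k\to y$.*

*Proof* Choose $\delta>0$ such that the open cone $U=\{w:\lambda w>\delta\|w\|\}$ contains $C\setminus\{0\}$. Put $K=\{w:\lambda w\ge\delta\|w\|\}$ and $b_k=z_k-u_kx_k$. Since $\lambda u_k=\lambda u_0$, the pairs $(x,z)\in\operatorname{gr}F$ with $z-u_kx\in b_k-K$ form a nonempty closed subset of the compact set

$$T=\{(x,z)\in\operatorname{gr}F:\lambda(z-u_0x)\le\sup\nolimits_j\lambda b_j\}.$$

Let $(x_k',z_k')$ minimize $\lambda(z-u_0x)$ among these pairs, and put $v_k=u_kx_k'-z_k'$.

Minimality gives $(A(u_k,F)-v_k)\cap K=\{0\}$. Since $U+C\subset U$, the set $A(u_k,F)-v_k-C$ misses $U$. So does its closed conic hull. Hence $v_k\in F_B^*(u_k)$.

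As $b_k+v_k\in K$, we have

$$\delta\|b_k+v_k\|\le\lambda b_k-\lambda(z_k'-u_0x_k').\tag{10}$$

The right side is bounded, so $(v_k)$ is bounded. Then $t_kR_kSx_k'=v_k+z_k'-u_0x_k'$ is bounded, and $Sx_k'\to0$. Compactness of $T$ and (9) give $\liminf\lambda(z_k'-u_0x_k')\ge\lambda y$. Since $b_k\to y$, (10) shows that $-v_k\to y$. □

**Lemma 3.2** *Suppose that $\ker S$ contains a nonzero point of $\operatorname{dom}F$, and that some $\xi\in X^*$ satisfies*

$$\lambda z>\lambda y+\xi x\quad\text{whenever }(x,z)\in\operatorname{gr}F,\ Sx=0.\tag{11}$$

*Then there are $u_0$ satisfying* (9) *and $(\bar x,\bar z)\in\operatorname{gr}F$ with $S\bar x=0$ and $\bar z-u_0\bar x=y$. Consequently, there are $v_k\in F_B^*(u_0+kS)$ with $-v_k\to y$.*

*Proof* Choose $\zeta\in X^*$ positive at the given point. For $r\ge0$, consider the compact sets

$$T_r=\{(x,z)\in\operatorname{gr}F:Sx=0,\ \lambda z\le\lambda y+(\xi+r\zeta)x\}.$$

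By (11), $T_0=\emptyset$ and $\zeta x>0$ on each $T_r$. These sets therefore increase with $r$, and they are nonempty for large $r$. By compactness there is a least $\bar r>0$ with $T_{\bar r}\ne\emptyset$.

Put $\bar\xi=\xi+\bar r\zeta$ and take $(\bar x,\bar z)\in T_{\bar r}$. Then $\lambda z\ge\lambda y+\bar\xi x$ whenever $(x,z)\in\operatorname{gr}F$ and $Sx=0$, with equality at $(\bar x,\bar z)$. The operator

$$u_0x=(\bar\xi x)e+\frac{\zeta x}{\zeta\bar x}\,[\bar z-y-(\bar\xi\bar x)e]$$

satisfies $\lambda u_0=\bar\xi$ and $u_0\bar x=\bar z-y$. The last assertion is Lemma 3.1 with $(x_k,z_k)=(\bar x,\bar z)$. □

We say that $F$ has *no isolated values* at $x_0\in\operatorname{dom}F$ if $\{x_0\}\times F(x_0)$ lies in the closure of $\{(x,z)\in\operatorname{gr}F:x\ne x_0\}$.

**Proposition 3.1** *Let $F$ be tight and have no isolated values at $x_0$. If $\lambda y<\Gamma_mF_\lambda(x_0)$ for some $\lambda\in\Lambda$, then $y\in A^*(x_0,F_B^*)-\operatorname{int}C$.*

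*Proof* Translate so that $x_0=0$. For $\lambda_0\in\Lambda_0$ and $0<\sigma<1$, the functional $\mu=(1-\sigma)\lambda+\sigma\lambda_0$ lies in $\Lambda_0$, and

$$\Gamma_mF_\mu(0)\ge(1-\sigma)\Gamma_mF_\lambda(0)+\sigma\inf F_{\lambda_0}.\tag{12}$$

The last infimum is finite by tightness. We may therefore assume that $\lambda\in\Lambda_0$. Choose $y'\in y+\operatorname{int}C$ with $\lambda y'<\Gamma_mF_\lambda(0)$. By (4), there are $\xi$ and $S$ satisfying (11) for $y'$.

If $\ker S$ contains a nonzero point of $\operatorname{dom}F$, Lemma 3.2 gives $y'\in\operatorname{cl}A^*(0,F_B^*)$, and the conclusion follows.

Otherwise, let $z_0$ minimize $\lambda$ on $F(0)$. Then $\lambda z_0>\lambda y$. Since $m\ge2$, there is $y''\in y+\operatorname{int}C$ with $\lambda y''=\lambda z_0$ and $y''\ne z_0$. Condition (9) holds for $y''$ and $u_0=0$. Choose $(x_k,z_k)\in\operatorname{gr}F$ with $x_k\ne0$, $Sx_k\to0$ and $z_k\to z_0$. In the present case $Sx_k\ne0$. Hence there are $t_k\to+\infty$ and orthogonal maps $R_k$ of $H$ with $t_kR_kSx_k=z_0-y''$. Lemma 3.1 gives $y''\in\operatorname{cl}A^*(0,F_B^*)$, which again suffices. □

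Call $f:\Omega\to Y$ *admissible* if it is superlinear, or if it is continuous and $\Omega$ is a compact convex set with more than one point. Such a map is tight and has no isolated values, and each $f_\lambda$ is tight. By (5) and (7),

$$\gamma(x_0)=\sup_{\lambda\in\operatorname{ext}\Lambda}\ \inf_{\substack{L\ni x_0\\ \operatorname{codim}L\le m-1}}[f_\lambda(x_0)-\operatorname{co}_Lf_\lambda(x_0)].\tag{13}$$

Fix $x_0\in\Omega$. For $u\in\mathcal U$ and $v\in\mathcal F(u)$, define the primal and dual gap functions

$$p(u)=\sup_{x\in\Omega}\varphi(f(x_0)+u(x-x_0)-f(x)),\qquad d(u,v)=\sup_{y\in A^*(x_0,\mathcal F)}\varphi(y-ux_0+v).$$

Both are nonnegative. They measure how far $ux_0-f(x_0)$ and $ux_0-v$ can be improved in the direction $e$, and they vanish at solutions of (P) and (D), respectively.

**Theorem 3.1** *Let $f$ be admissible, let $x_0\in\Omega$, and let $\mathcal F$ be any of the three conjugates.*

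(i) *For all $u\in\mathcal U$ and $v\in\mathcal F(u)$,*

$$p(u)\le d(u,v)+\gamma(x_0).$$

(ii) *If $0<\varepsilon<\gamma(x_0)$, there are $u\in\mathcal U$ and $v\in f_B^*(u)$ with*

$$d(u,v)<\varepsilon,\qquad p(u)>\gamma(x_0)-\varepsilon.$$

*Proof* Take $x_0=0$ and write $\gamma=\gamma(0)$.

(i) Put $\rho=-\varphi(-v-f(0))$. Then $\rho=\lambda(f(0)+v)$ for some $\lambda\in\operatorname{ext}\Lambda$. For $x\in\Omega$, weak efficiency of $v$ gives

$$0\ge\varphi(ux-f(x)-v)\ge\varphi(f(0)+ux-f(x))-\rho .$$

Thus $p(u)\le\rho$. If $t<\rho-\gamma$, then

$$\lambda(-v+te)<\lambda f(0)-\gamma\le\Gamma_mf_\lambda(0).$$

Proposition 3.1 gives $y\in A^*(0,f_B^*)$ with $\varphi(y+v)>t$. Hence $d(u,v)\ge\rho-\gamma\ge p(u)-\gamma$.

(ii) Choose $\lambda\in\operatorname{ext}\Lambda$ with $f_\lambda(0)-\Gamma_mf_\lambda(0)>\gamma-\varepsilon>0$. Consider the linear subspace

$$V=\{a\in X:\pm\alpha a\in\Omega\text{ for some }\alpha>0\}.$$

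We claim that $\dim V\ge m$. Otherwise some closed subspace $L$ of codimension at most $m-1$ meets $V$ only at $0$. Then $0$ is an extreme point of the compact convex set $\Omega\cap L$, which is $\{0\}$ in the superlinear case. Lemma 2.2, applied to $-f_\lambda$, gives $\operatorname{co}_Lf_\lambda(0)=f_\lambda(0)$. By (5), this contradicts the choice of $\lambda$.

By (6), there is $\bar y\in E(0)$ with $\lambda\bar y<\Gamma_mf_\lambda(0)+\varepsilon/2$. Put $y=\bar y-(\varepsilon/2)e$. Using (12), choose $\mu\in\Lambda_0$ near $\lambda$ such that

$$\mu y<\Gamma_mf_\mu(0),\qquad\beta:=\mu(f(0)-y)>\gamma-\varepsilon .$$

Let $H=\ker\mu$. By (4), there are $\xi$ and $S\in\mathcal L(X,H)$ such that $S$ has no zero on the compact set $Z=\{f_\mu-\xi\le\mu y\}$. This is (11) for $\mu$.

We may also assume that $S(V)=H$. Indeed, let $S_1\in\mathcal L(X,H)$ map an $(m-1)$-dimensional subspace $V_1\subset V$ onto $H$. The operator $S+\sigma S_1$ is injective on $V_1$ for all but finitely many $\sigma$, and it has no zero on $Z$ for small $\sigma$.

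Since $\dim V>\dim H$, $\ker S$ contains a nonzero point of $\Omega$. Lemma 3.2 gives $u_0$, $\bar x\in\Omega$ and $v_k\in f_B^*(u_k)$, where $u_k=u_0+kS$, such that

$$S\bar x=0,\qquad f(\bar x)-u_0\bar x=y,\qquad -v_k\to y.$$

Every $w\in A^*(0,\mathcal F)\subset W(0)$ satisfies $\varphi(w-\bar y)\le0$, because $\bar y\in E(0)$. By superadditivity,

$$d(u_k,v_k)\le-\varphi(-v_k-\bar y)\longrightarrow\varepsilon/2 .$$

Finally, $\beta e-f(0)+y\in H$. Choose $a\in V$ with $Sa=\beta e-f(0)+y$, and $\alpha>0$ with $\alpha a\in\Omega$. For large $k$, the point

$$x_k=\Bigl(1-\frac1{k\alpha}\Bigr)\bar x+\frac ak$$

lies in $\Omega$. Moreover, $x_k\to\bar x$ and $kSx_k=Sa$. Therefore

$$f(0)+u_kx_k-f(x_k)\longrightarrow f(0)-y+Sa=\beta e .$$

Thus $\liminf p(u_k)\ge\beta>\gamma-\varepsilon$, and $(u_k,v_k)$ has the required properties for large $k$. □

**Theorem 3.2** *Let $f$ be admissible and let $x_0\in\Omega$. For each of the three conjugates, the following statements are equivalent.*

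(a) $\Gamma_mf_\lambda(x_0)=f_\lambda(x_0)$ *for all $\lambda\in\operatorname{ext}\Lambda$.*

(b) *The Fenchel–Moreau identity* (1) *holds.*

(c) $p(u)\le d(u,v)$ *whenever $v\in\mathcal F(u)$.*

(d) *If $v_k\in\mathcal F(u_k)$ and $d(u_k,v_k)\to0$, then $p(u_k)\to0$.*

*Proof* Statement (a) says that $\gamma(x_0)=0$. Theorem 2.2 gives (a)⇔(b), and Theorem 3.1(i) gives (a)⇒(c). The implication (c)⇒(d) is clear, and Theorem 3.1(ii) gives (d)⇒(a). □

We next turn to exact solutions, and allow set-valued maps.

**Theorem 3.3** *Assume one of the following conditions.*

(i) *$F=f$ is admissible, $x_0\in\Omega$ and $\gamma(x_0)=0$.*

(ii) *$F$ is tight and has no isolated values at $x_0$, the set $F(x_0)+C$ is convex, and $\Gamma_mF_\lambda(x_0)=F_\lambda(x_0)$ for all $\lambda\in\Lambda$.*

*Then, for each of the three conjugates,*

$$A^*(x_0,\mathcal F)-\operatorname{int}C=Y\setminus(F(x_0)+C).\tag{14}$$

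*For every $G$, a pair $(x_0,u_0)$ occurs in a solution of* (P) *if and only if it occurs in a solution of* (D). *For $\mathcal F=F^*$ and $\mathcal F=F_B^*$, the solutions correspond through $y_0+v_0=u_0x_0$, and $\operatorname{Max}A^*(x_0,\mathcal F)\subset F(x_0)$.*

*Proof* Tightness implies that $F(x_0)+C$ is closed. A point $y$ outside this set satisfies $\lambda y<F_\lambda(x_0)$ for some $\lambda\in\Lambda$, which in case (i) can be taken extreme. Proposition 3.1 proves $\supset$ in (14). The other inclusion follows from $A^*(x_0,\mathcal F)\subset W(x_0)$.

Let $(u_0,v_0,x_0)$ solve (D). By (14), $u_0x_0-v_0=y_0+c$ with $y_0\in F(x_0)$ and $c\in C$. Then $v_0+c=u_0x_0-y_0\in A(u_0,F)$. If $v_0$ is efficient, then $c=0$. If $v_0$ is weakly efficient, so is $v_0+c$. In each case $(x_0,y_0,u_0)$ solves (P). Taking $G(x_0)=\mathcal U$ gives the last inclusion of the theorem.

The other direction is the argument of [4, Theorem 2.2(i)]. If $(x_0,y_0,u_0)$ solves (P), then $y_0\in A^*(x_0,\mathcal F)$. Suppose that $ux_0-v=y_0+c$ with $v\in\mathcal F(u)$ and $c\in C$. Then $v+c\in A(u,F)$. This forces $c=0$, or $c\notin\operatorname{int}C$ in the weak case. Hence $(u_0,u_0x_0-y_0,x_0)$ solves (D). □

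By Example 2.1, for $C=\mathbb R^m_+$ the theorem applies at every point of the domain of an admissible map with quasiconvex components.

**Remark 3.1** In case (i), $\operatorname{BMax}A^*(x_0,f_B^*)$ is empty. Its only possible element is $f(x_0)$. But by (14), $A^*(x_0,f_B^*)-f(x_0)-C$ contains $Y\setminus C$, whose closure contains nonzero points of $C$. Thus the Benson dual of [4] has no solution at $x_0$, and hypothesis (37) of [4] fails, even for linear $f$ on a segment. Using Max in (D) restores duality for the properly efficient solutions of (P).

**Example 3.1** Let $2\le m\le n$, and let the compact convex set $\Omega\subset\mathbb R^n$ contain the ball $B(0,\rho)$. We block every ray from the origin by disjoint balls, as in Khudaiberganov's shadow problem. Take a $1/8$-net $\omega_1,\dots,\omega_N$ of the unit sphere, and put $a_j=4^{-j}\rho\,\omega_j$ and $r_j=\|a_j\|/8$. The closed balls $B(a_j,2r_j)$ lie in disjoint annuli within $\Omega\setminus\{0\}$. Every ray from $0$ meets some $B(a_j,r_j)$.

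Let $\theta$ be smooth and nondecreasing, equal to $-1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set

$$g(x)=\sum_j\theta(\|x-a_j\|/r_j),\qquad f=ge,\qquad G\equiv\{0\}.$$

The function $g$ is smooth. Near each point at most one summand is nonzero, so $g$ is quasiconvex on a small ball about that point. By Example 2.1, the restriction of $f$ to the intersection of $\Omega$ with such a closed ball has $\gamma\equiv0$.

On $\Omega$ itself, duality fails. We have $A(0,f)=[0,1]e$, so $e\in f_B^*(0)$ and $-e\in A^*(0,\mathcal F)$. Suppose that $v\in\mathcal F(u)$ and $-v=-e+c$ with $c\in C$. The subspace $u^{-1}(\mathbb Re)$ has dimension at least $n-m+1\ge1$. It therefore contains a point $x\in\Omega$ with $f(x)=-e$ and $ux=te$ for some $t\ge0$. Then

$$ux-f(x)-v=te+c .$$

This forces $c=0$, or $c\notin\operatorname{int}C$ in the weak case. Hence $(u_0,v_0,x_0)=(0,e,0)$ solves (D) for all three conjugates. However, $p(0)=1$, so $(x_0,u_0)=(0,0)$ does not occur in a solution of (P). By Theorem 3.2, (1) also fails at $0$. Thus, for $2\le m\le n$, neither the Fenchel–Moreau identity nor Mosco duality is a local property, even for smooth maps.

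**Corollary 3.1** *Let $\Omega\subset\mathbb R^n$, $n\ge1$, be compact and convex with nonempty interior, and fix any of the three conjugates. Problems* (P) *and* (D) *have the same pairs $(x_0,u_0)$ for every continuous $f:\Omega\to\mathbb R^m$ and every $G$ if and only if $m>n$.*

*Proof* If $m>n$, the flat $L=\{x_0\}$ is allowed in (13). Then $\gamma\equiv0$ and Theorem 3.3 applies. If $m\le n$, translate $\Omega$ and use Example 3.1. □

Below this threshold the worst error is a classical quantity. For a set $\Omega=-\Omega$ in a normed space, the Gelfand width $c_k(\Omega)$ is the infimum of $\sup\{\|x\|:x\in\Omega\cap N\}$ over the closed subspaces $N$ of codimension at most $k$.

**Corollary 3.2** *Let $\Omega=-\Omega\ne\{0\}$ be a nonempty compact convex subset of a normed space. Among the maps $f:\Omega\to\mathbb R^m$ for which every $\lambda f$, $\lambda\in\Lambda$, is $1$-Lipschitz, the largest value of $\gamma(0)$ is $c_{m-1}(\Omega)$. All these maps satisfy $\gamma\le2c_{m-1}(\Omega)$ on $\Omega$.*

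*Proof* If $x\in\Omega\cap(x_0+N)$, then $(x-x_0)/2\in\Omega\cap N$. When $x_0=0$, $x$ itself belongs to $\Omega\cap N$. Using constant minorants in (13) gives both upper bounds. For $f(x)=-\|x\|e$, symmetry gives $\operatorname{co}_Nf_\lambda(0)=-\max_{\Omega\cap N}\|x\|$, so $\gamma(0)=c_{m-1}(\Omega)$. □

For the $\ell_1$ unit ball of Euclidean $\mathbb R^n$ and $1\le k<n$, the theorem of Kashin, Garnaev and Gluskin (see [21, Chap. 10]) states that $c_k$ equals $\min\{1,\sqrt{(1+\ln(n/k))/k}\}$ up to absolute constant factors. On this set, a number of criteria logarithmic in $n$ therefore makes the error smaller than any fixed tolerance for all the maps in Corollary 3.2.

The last example shows that approximate solutions cannot be replaced by exact ones in Theorem 3.2(d).

**Example 3.2** Let $C=\mathbb R^2_+$, $e=(1,1)$, $\Omega=[-1,1]^2$ and $f=(g,0)$, where $g(x)=-x_1^2-2|x_2|^{1/2}$. Since $g$ is even, $\operatorname{co}_Lg(0)=\min_{\Omega\cap L}g$. This equals $-1$ for the first coordinate axis and is smaller for every other line through $0$. Hence $\gamma(0)=1$.

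Suppose that $y\in\operatorname{Max}A^*(0,f^*)$, with $-y\in f^*(u)$ and $u=(u_1,u_2)$. By Proposition 3.1, $y_1\ge-1$ and $y_2\ge0$. Efficiency of $-y$ then gives

$$g(x)\ge-1+u_1x\quad\text{whenever }x\in\Omega,\ u_2x\ge0 .$$

By evenness, $g\ge-1$ on $\Omega\cap\ker u_2$, so $\ker u_2$ is the first axis. The points $(\pm1,0)$ show that $u_1$ vanishes on this axis. The points $(1,s)$ now give $-2|s|^{1/2}\ge u_1(0,s)$ for all small $s$ of one sign, which is impossible. Thus (D), with the conjugate $f^*$, has no solution at $x_0=0$. The exact converse holds vacuously there, although $\gamma(0)>0$.
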